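\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbf{B}}

\begin{document}

\title{Asymptotically optimal sidelobes for two-dimensional Fourier sampling under a readout budget per channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sidelobes of the point spread function govern coherence-based guarantees in Fourier compressed sensing. We determine how low they can be made on a $P\times Q$ grid when exactly $K$ entries are read from each row. We let $P\to\infty$, either with $Q$ and $K$ fixed, or with $Q\to\infty$ and $K/Q$ tending to a limit in $(0,1)$. Given any random pattern of fixed size and the same rate (which in the first case must obey the budget), we construct one large pattern whose normalized sidelobe power is, at all frequencies at once, at most the \emph{mean} power of the random pattern plus $o(1)$. It follows that for every positive continuous sidelobe mask, the optimal peak level is a limit of linear programs. In particular, the per-channel coherence bound of Myers is attained up to a factor $1+o(1)$, with no arithmetic condition on $P$, $Q$ or $K$. A second construction comes within a factor $1+\varepsilon$ of that bound on every $P\times P$ grid with $P>K^24^{K+1}$ prime, once $K$ is large in terms of $\varepsilon$.
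\end{abstract}

\section{Introduction}
Multichannel radars and imagers can often read only a few Fourier samples from each channel. Myers \cite{myers} modeled this limit as two-dimensional compressed sensing (CS) on a $P\times Q$ grid with $K$ samples per row, and proved that the mutual coherence is at least
\begin{equation}\label{eq:myers}
\mu_{\mathrm{const},K}=\sqrt{\frac{Q-K}{KP(Q-1)}}.
\end{equation}
The coherence is the highest sidelobe of the point spread function (PSF) \cite{lustig}, and it controls the standard error bounds for greedy recovery \cite{benhaim}. A designer therefore wants to know which sidelobe levels a readout budget permits.

\par Optimal patterns have so far come from algebra. Difference sets give partial Fourier matrices that meet the Welch bound \cite{welch,xia}. Zadoff-Chu shifts attain \eqref{eq:myers} for $K=1$ on prime square grids \cite{kumari}, and \cite{myers} extends this to every $K$ for which a cyclic difference set exists. Such parameters are rare. Random patterns exist for all parameters, and their \emph{mean} sidelobe power is easy to flatten or to shape. Their peak power, however, typically exceeds the mean by a logarithmic factor \cite{salem}. For $Q=2$ and $K=1$, removing this factor is Littlewood's problem on flat $\pm1$ polynomials. Following work on complex coefficients \cite{kahane,bombieri} and on flatness up to constants \cite{balister}, OpenAI recently showed that $\pm1$ polynomials of length $P$ can have maximum modulus $(1+o(1))\sqrt P$ \cite{oai1}, and can even be ultraflat \cite{oai2}. That work is the closest to ours. It treats a two-letter alphabet and a constant target spectrum. For shaped spectra in beam design, see \cite{du}.

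\par This paper shows that the gap between mean and peak can be removed for every budget and every spectral shape, as $P\to\infty$ with $K/Q$ bounded away from $0$ and $1$. The construction in \cite{myers} takes one row and builds a large pattern whose PSF copies the spectrum of that row. We replace the row by an arbitrary random array. We prove the following results.
\begin{itemize}
\item The mean sidelobe power of any fixed random pattern is, up to $o(1)$, a pointwise bound for a single large pattern that obeys the budget exactly (Theorem~\ref{thm:main}).
\item For every positive continuous mask, the optimal peak level converges, and linear programs enclose its limit within an explicit factor that tends to one (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lp}). For a constant mask, this shows that \eqref{eq:myers} is asymptotically exact (Corollary~\ref{cor:flat}).
\item The bound is also approached at a vanishing sampling rate, on square grids of prime side $P>K^24^{K+1}$ with $K$ large (Theorem~\ref{thm:prime}).
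\end{itemize}

\par Our main construction follows the plan of \cite{oai1}, which samples an auxiliary polynomial along chirps, separates its modes in frequency by a hypergraph matching, and rounds the result. The choice of chirp rates in Section~\ref{sec:rates} and Lemma~\ref{lem:chirp} are taken from there, and Lemmas~\ref{lem:pack} and~\ref{lem:round} adapt its arguments. In \cite{oai1}, a mode may be placed at any frequency. Here each mode must stay near a prescribed frequency, and every step must preserve the row sums. Sections~\ref{sec:model}, \ref{sec:sep} and~\ref{sec:pack} supply what is needed for this.

\section{Sidelobes under a readout budget}
Write $\T=\R/\Z$ and $e(t)=\exp(2\pi\mathrm{i}t)$. Arrays are indexed from zero, and an array $V$ has the transform $\widehat V(\theta)=\sum_xV(x)e(-x\cdot\theta)$ for $\theta\in\T^2$. Let $1\le K<Q$. A pattern $\B\in\{0,1\}^{P\times Q}$ is \emph{feasible} if every row has $K$ ones. Its normalized sidelobe power is
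\begin{equation}\label{eq:I}
I_{\B}(\theta)=\frac1{PQ}\Big|\sum_x\big(B(x)-K/Q\big)e(-x\cdot\theta)\Big|^2 .
\end{equation}
The \emph{grid} consists of the points $(i/P,j/Q)$. At its nonzero points, $|\mathrm{PSF}|^2=QI_{\B}/(PK^2)$, and the coherence $\mu$ is the largest of these values of $|\mathrm{PSF}|$. The budget forces $I_{\B}(\theta_1,0)=0$. By Parseval's identity, the average of $I_{\B}$ over the other $P(Q-1)$ grid points is
\begin{equation}
\nu=\frac{K(Q-K)}{Q(Q-1)}.
\end{equation}
Hence $\mu^2/\mu_{\mathrm{const},K}^2=\max_{\mathrm{grid}}I_{\B}/\nu\ge1$, which is the bound of \cite{myers}.

\par We consider sequences of parameters $(P,Q,K)$ of two kinds. Each has a rate $\delta$, a number $d$ of growing sides, a frequency set $\Theta$ containing the grid, and a class of small random patterns that we call \emph{seeds}.
\begin{itemize}
\item \emph{Regime A.} Here $P\to\infty$ while $Q$ and $K$ are fixed. We set $\delta=K/Q$, $d=1$ and $\Theta=\T\times(Q^{-1}\Z/\Z)$. A seed of size $L$ is a random feasible $L\times Q$ pattern.
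\item \emph{Regime B.} Here $P,Q\to\infty$ at any relative speed, and $K/Q\to\delta\in(0,1)$. We set $d=2$ and $\Theta=\T^2$. A seed of size $L$ is a random binary $L\times L$ array whose entries all have mean $\delta$.
\end{itemize}
The entries of a seed $\mathbf R$ may depend on each other in any way. Its \emph{spectrum} is $S=\E I_{\mathbf R}$, where $I_{\mathbf R}$ is defined by \eqref{eq:I} with the dimensions of $\mathbf R$ and with $\delta$ in place of $K/Q$. The spectrum is continuous and even.

\par A \emph{mask} is a positive continuous function $W$ on $\Theta$. It specifies the relative sidelobe power tolerated at each frequency. The design problem is to find
\begin{equation}\label{eq:design}
\gamma(P,Q,K)=\min_{\B\ \mathrm{feasible}}\ \max_{\theta\in\mathrm{grid}}\frac{I_{\B}(\theta)}{W(\theta)}.
\end{equation}
The choice $W=1$ gives the coherence minimization problem of \cite{myers}.

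\section{Sidelobe limits under a per-channel readout budget}
We compare \eqref{eq:design} with the relaxation in which the mask has to hold only in expectation:
\begin{equation}
\Gamma_L=\min_{\text{seeds of size }L}\ \max_{\theta\in\Theta}\frac{S(\theta)}{W(\theta)}.
\end{equation}
This is a linear program in the finitely many probabilities that define a seed, with one constraint for each frequency. Let $\Phi_L(\theta)=\prod_{i\le d}L^{-1}|\sum_{l=0}^{L-1}e(l\theta_i)|^2$ be the Fej\'er kernel, and put $\kappa_L=\max_\Theta(W*\Phi_L)/W$, where the convolution acts on the first $d$ coordinates. By Fej\'er's theorem, $\kappa_L\to1$. A lower bound follows by looking at a large pattern through a random window.

\begin{theorem}[Lower bound for a mask]\label{thm:lower}
In either regime, $\liminf\gamma(P,Q,K)\ge\Gamma_L/\kappa_L$ for every mask and every $L$.
\end{theorem}
\begin{IEEEproof}
Pass to a subsequence along which $\gamma(P,Q,K)$ tends to its lower limit $\gamma_*$, which we may assume finite. Let $\B$ be optimal. Let $\mathbf R$ be a window of $\B$ with the dimensions of a seed of size $L$, taken cyclically at a uniformly random position. Fourier inversion and orthogonality give
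\[
\E I_{\mathbf R}(\theta)=\operatorname*{avg}_{\xi}\ I_{\B}(\xi)\,\Phi_L(\theta-\xi).
\]
Here $\mathbf R$ is centered at $K/Q$, and $\xi$ runs over the grid, restricted to $\xi_2=\theta_2$ in Regime A. The right side is at most $\gamma(P,Q,K)$ times a Riemann sum for $(W*\Phi_L)(\theta)$. Along a further subsequence, the law of $\mathbf R$ converges to that of a seed. Its spectrum satisfies $S\le\gamma_*W*\Phi_L\le\gamma_*\kappa_LW$.
\end{IEEEproof}

Our main result is the converse. It is proved in Section~\ref{sec:constr}.

\begin{theorem}[Peak power matches mean power]\label{thm:main}
In either regime, fix a seed with spectrum $S$, and let $\varepsilon>0$. For all sufficiently late terms $(P,Q,K)$ of the sequence, there is a feasible $P\times Q$ pattern $\B$ with
\begin{equation}
I_{\B}(\theta)\le S(\theta)+\varepsilon\qquad\text{for all }\theta\in\Theta .
\end{equation}
\end{theorem}

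\begin{corollary}\label{cor:lp}
In either regime and for every mask, $\gamma(P,Q,K)$ converges to $\gamma_\infty=\lim_L\Gamma_L$, and
\begin{equation}\label{eq:sandwich}
\Gamma_L/\kappa_L\le\gamma_\infty\le\Gamma_L\qquad\text{for every }L.
\end{equation}
The limit is unchanged if the maximum in \eqref{eq:design} is taken over all of $\Theta$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to an optimal seed. Since $\min W>0$, the upper limit of either version of \eqref{eq:design} is at most $\Gamma_L$. Combine this with Theorem~\ref{thm:lower} and let $L\to\infty$.
\end{IEEEproof}

\begin{corollary}\label{cor:flat}
For all $\varepsilon,\delta_0>0$ there is a $P_0$ with the following property. Whenever $P\ge P_0$ and $\delta_0\le K/Q\le1-\delta_0$, some feasible pattern has $\mu\le(1+\varepsilon)\mu_{\mathrm{const},K}$.
\end{corollary}
\begin{IEEEproof}
A sequence of counterexamples with $P\to\infty$ has a subsequence in one of the two regimes. In Regime A, take as seed one uniformly random feasible row, for which $S=\nu$ when $\theta_2\ne0$. In Regime B, take one Bernoulli entry, for which $S=\delta(1-\delta)=\nu+o(1)$. In both cases Theorem~\ref{thm:main} gives a contradiction.
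\end{IEEEproof}

\begin{corollary}\label{cor:stat}
Consider a stationary random pattern on $\Z\times\Z_Q$ with $K$ ones per row (Regime A), or on $\Z^2$ with mean $\delta$ (Regime B). If the centered pattern has a continuous power spectral density $S$, then the conclusion of Theorem~\ref{thm:main} holds for this $S$.
\end{corollary}
\begin{IEEEproof}
Its windows are seeds with spectra $S*\Phi_L$, which tend to $S$ uniformly.
\end{IEEEproof}

\section{Constructions achieving the sidelobe limits}\label{sec:constr}
To explain the construction, write a realization of the seed as a sum of Fourier modes. A chirp spreads a mode evenly over a small box of frequencies, and the volume of the box sets the sidelobe height. We give each mode the volume that brings it to height $S$, and keep its box near its original frequency. On average over the realizations, the boxes then need no more room than is available. We concatenate many realizations whose boxes are disjoint, so that no two modes add up.

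\par We use two known results. The first is Kahn's form of the Frankl--R\"odl--Pippenger theorem \cite{kahn}. For all $D$ and $\eta>0$ there is an $\eta'>0$ with the following property. Suppose that the edges of a $D$-uniform hypergraph have nonnegative weights, which sum to at most $1$ through each vertex and to at most $\eta'$ through each pair of vertices. Then there are pairwise disjoint edges whose number is at least $1-\eta$ times the total weight. The second is Spencer's theorem \cite{spencer,lovett}. For every $r\times s$ matrix $\mathbf M$ with $r\ge s$ and entries in $[-1,1]$, some $x\in\{\pm1\}^s$ has $\|\mathbf Mx\|_\infty=O(\sqrt{s\log(2r/s)})$.

\par Fix the seed and a small $\eta>0$, and put $\delta_*=\min(\delta,1-\delta)$. Set $G=Q$ in Regime A and $G=1$ in Regime B. Constants in $O(\eta)$ are absolute. Everything in Sections~\ref{sec:model}--\ref{sec:pack} is fixed before $P$ grows.

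\subsection{From the seed to trigonometric polynomials}\label{sec:model}
Let $\phi$ be the indicator of $[-\frac12,\frac12]$ convolved with a Fej\'er kernel on $\R$, so that
\[
\widehat\phi(\xi)=\frac{\sin\pi\xi}{\pi\xi}\,(1-|\xi|/A)_+ .
\]
Then $\phi\ge0$, and its integer translates sum to $1$. Put $\psi=\widehat\phi^{\,2}$. The integer translates of $(\sin\pi\xi/\pi\xi)^2$ also sum to $1$, so we can fix $A\ge2$ with
\begin{equation}\label{eq:psi}
1-\eta\le\sum_{j\in\Z}\psi(\xi+j)\le1\qquad\text{for all }\xi.
\end{equation}
Next, fix $\sigma>0$ so small that $S$ changes by at most $\eta$ when its first $d$ arguments move by at most $(A+1)\sigma$, and that
\begin{equation}\label{eq:sigma}
\sum_{j\in\Z}\ \max_{|t|\le(A+1)\sigma}\psi(\xi+j+t)\le1+\eta\qquad\text{for all }\xi.
\end{equation}
Fix an integer $k_0\ge\max\{3,3/(\sigma\eta)\}$. Let $n\ge1/\sigma$ be a large multiple of $L$. Set $(n_1,n_2)=(n,Q)$ in Regime A and $(n_1,n_2)=(n,n)$ in Regime B.

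\par In Regime A, apply a uniformly random circular shift to the columns of the seed. This leaves $S$ unchanged on $\Theta$ and gives every entry mean $\delta$. In both regimes, tile an $n_1\times n_2$ array $w$ with independent copies of the seed. The centered tiles have mean zero, so $\E I_w=S$ on $\Theta$. Extend $w$ periodically and define
\[
f_w(y)=\sum_{x\in\Z^2}(w(x)-\delta)\,\phi(n_1y_1-x_1)\,\phi(n_2y_2-x_2),\qquad y\in\T^2 .
\]
This function takes values in $[-\delta,1-\delta]$. Its Fourier coefficients satisfy
\begin{equation}\label{eq:coef}
|\widehat f_w(k)|^2=I_w(\theta^k)\Psi_k,\qquad
\theta^k=\Big(\frac{k_1}{n_1},\frac{k_2}{n_2}\Big),\qquad
\Psi_k=\frac{\psi(k_1/n_1)\psi(k_2/n_2)}{n_1n_2},
\end{equation}
so it is a trigonometric polynomial. In Regime A, the budget gives $\widehat f_w(k)=0$ whenever $Q\mid k_2$.

\par We now remove the lowest modes. Call $w$ \emph{regular} if
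\[
\Big|\frac1n\sum_{x_i=0}^{n-1}(w(x)-\delta)e(-lx_i/n)\Big|\le n^{-1/4}
\]
for all $i\le d$, all $|l|\le k_0$, and all values of the other coordinate of $x$. There are $O(n)$ such sums, and each consists of $n/L$ independent centered terms of modulus at most $L/n$. By Hoeffding's inequality, $w$ is regular with probability at least $1-\eta$ for large $n$. Let $\pi_w$ be its law conditioned on this event. From now on, $w$ ranges over regular arrays.

\par For $i\le d$ and $|l|\le k_0$, the integral $\int f_w(y)e(-ly_i)\,dy_i$ is $\widehat\phi(l/n)$ times a convex combination of the sums above. Deleting all modes with $|k_i|\le k_0$ for some $i\le d$ therefore changes $f_w$ by at most $3(2k_0+1)^2n^{-1/4}$. Fix $n$ so large that this is at most $\eta\delta_*$. Delete those modes, multiply by $1-\eta$, and call the result $g_w$. Its modes lie in the finite symmetric set
\[
\mathcal K=\{k:\ \Psi_k>0,\ \ |k_i|>k_0\text{ for }i\le d,\ \text{ and }Q\nmid k_2\text{ in Regime A}\},
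\]
which has at least four elements. Its values lie in the interval $\mathcal I=(1-\eta^2)[-\delta,1-\delta]$. The average of $(w-\delta)^2$ is within $n^{-1/4}$ of $\delta(1-\delta)$. Thus \eqref{eq:psi}, \eqref{eq:coef} and Parseval's identity give
\begin{equation}\label{eq:g}
\|g_w\|_2^2\ge\delta(1-\delta)-O(\eta),\qquad
\sum_w\pi_w|\widehat g_w(k)|^2\le S(\theta^k)\Psi_k .
\end{equation}

\subsection{Separating parallel modes}\label{sec:sep}
Parallel modes, such as $k$ and $3k$, cannot be steered independently. We separate them by averaging translates of $g_w$ against a density that depends on new variables $y'_1,y'_2,\ldots\in\T$. The recursion is a discrete form of stochastic localization \cite{eldan}, and it replaces the scalar recursion of \cite{oai1}.

\par Start from $\lambda_0=1$ on $\T$. Write $M_r^{(j)}=\int e(rt)\lambda_j(t)\,dt$, and set
\[
\lambda_j(t)=\lambda_{j-1}(t)\Big(1+\tfrac12\operatorname{Re}\big[(e(t)-M_1^{(j-1)})\,e(-y'_j)\big]\Big).
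\]
Each $\lambda_j$ is a probability density in $t$, and each $M_r^{(j)}$ is a trigonometric polynomial in $y'_1,\ldots,y'_j$. For $r\ne0$ we have $M_r^{(0)}=0$, and step $j$ adds only terms with frequency $\pm1$ in $y'_j$. Hence every mode of $M_r^{(j)}$ has an entry $\pm1$.

\par The coefficient of $e(y'_j)$ in $M_1^{(j)}$ is $(1-|M_1^{(j-1)}|^2)/4$. Orthogonality and Jensen's inequality give
\[
\|M_1^{(j)}\|_2^2\ge\|M_1^{(j-1)}\|_2^2+\tfrac1{16}\big(1-\|M_1^{(j-1)}\|_2^2\big)^2,
\]
so $\|M_1^{(j)}\|_2\to1$. Moreover,
\[
1-|M_r^{(j)}|^2=\tfrac12\iint|e(rt)-e(rt')|^2\lambda_j(t)\lambda_j(t')\,dt\,dt'\le r^2\big(1-|M_1^{(j)}|^2\big).
\]
Choose $\omega\in\Z^2$ with $k\cdot\omega\ne0$ for all $k\in\mathcal K$. Then fix $J$ such that $1-\eta\le\|M^{(J)}_{k\cdot\omega}\|_2^2\le1$ for all these $k$. With $m=J+2$, define on $\T^m$
\[
F_w(y,y')=\int g_w(y+t\omega)\lambda_J(t)\,dt=\sum_{k\in\mathcal K}\widehat g_w(k)\,e(k\cdot y)\,M^{(J)}_{k\cdot\omega}(y').
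\]
This function takes values in $\mathcal I$, and $\|F_w\|_2^2\ge\delta(1-\delta)-O(\eta)$.

\par Let $\mathcal A$ be the set of all $a=(k,k')$ such that $k\in\mathcal K$ and $k'$ is a mode of $M^{(J)}_{k\cdot\omega}$. Below, $k$ always denotes the first two entries of $a$, and $c_{w,a}$ is the Fourier coefficient of $F_w$ at $a$. Write $\mathcal A=\{\pm a_1,\ldots,\pm a_D\}$, where $D\ge2$. Every $k'$ has an entry $\pm1$, so the $a_i$ are primitive, and therefore pairwise nonparallel.

\subsection{Choosing the chirp rates}\label{sec:rates}
The volume needed by a mode is proportional to
\[
t_{w,a}=\frac{|c_{w,a}|^2}{S(\theta^k)+\eta}+\frac{\eta\Psi_k}{|\mathcal A|}.
\]
These numbers are positive and even in $a$. By \eqref{eq:g}, for each $k\in\mathcal K$,
\begin{equation}\label{eq:demand}
\sum_w\pi_w\sum_{k'}t_{w,(k,k')}\le(1+\eta)\Psi_k .
\end{equation}
We claim that there are $C>0$ and vectors $v_{w,1},\ldots,v_{w,D}\in\Z^m$ such that
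\begin{equation}\label{eq:volume}
Ct_{w,a}\le\Delta_{w,a}:=\prod_{j=1}^D|a\cdot v_{w,j}|\le(1+\eta)Ct_{w,a}
\end{equation}
for all $w$ and $a$, and such that $(a+a')\cdot v_{w,1}\ne0$ whenever $a,a'\in\mathcal A$ and $a+a'\ne0$.

\par To see this, choose $x_j\in\R^m$ orthogonal to $a_j$ but to no other $a_i$. For each $w$, choose $x'_j$ with
\[
a_j\cdot x'_j=(1+\eta/2)\,t_{w,a_j}\Big/\prod_{i\ne j}|a_j\cdot x_i|.
\]
As $s\downarrow0$, we have $s^{-1}\prod_j|a_i\cdot(x_j+sx'_j)|\to(1+\eta/2)t_{w,a_i}$. Fix a small $s$ and absorb $s^{-1}$ into the first vector. Perturb all vectors to rational ones outside the finitely many forbidden hyperplanes. Clearing a common denominator proves the claim.

\subsection{Packing the modes near their own frequencies}\label{sec:pack}
A \emph{block} consists of a regular array $w$ and vectors $\alpha_j,\beta_j\in\R^m$ for $1\le j\le D$. It assigns to each $a\in\mathcal A$ the open box
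\[
\mathcal B_a=\prod_{j=1}^D\{a\cdot(\alpha_j+t\beta_j):0<t<1\}\times\{k_2\}\ \subset\ \T^D\times\Z_G .
\]

\begin{lemma}[Local packing]\label{lem:pack}
There are finitely many blocks, say $H$, with the following properties.
\begin{enumerate}
\item The $2DH$ boxes are pairwise disjoint, and none of their sides contains $0\in\T$.
\item For $j\le d$, the $j$th side of $\mathcal B_a$ lies within $(A+1)\sigma$ of $k_j/n$.
\item We have $0<|a\cdot\beta_j|<\frac12$ for all $a$ and $j$, and $(a+a')\cdot\beta_1\ne0$ when $a+a'\ne0$.
\item In every block and for every $a$,
\begin{equation}\label{eq:height}
\frac{G\,|c_{w,a}|^2}{H\prod_j|a\cdot\beta_j|}\le(1+\eta)^8\big(S(\theta^k)+\eta\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\Lambda$ be a common multiple of the integers $|a\cdot v_{w,j}|$, and put $\tau=1/(2n\max_a\|a\|_1)$. Let $N$ be a large even integer. In this proof, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all earlier choices fixed.

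\emph{A random block.} Make the following choices independently. Draw $w$ from $\pi$. For each $j$, draw $s_j$ uniformly from $\{0,\ldots,\Lambda-1\}$, and draw $u_j\in\R^m$ with independent coordinates. For $j>d$, these are uniform on $[0,1)$. For $j\le d$, the $j$th coordinate is uniform on $[1/n,(1+\sigma)/n]$ and the others are uniform on $[0,\tau]$. Put
\[
\beta_j=\frac{v_{w,j}}{\Lambda N},\qquad \alpha_j=\frac{\lfloor Nu_j\rfloor}{N}+s_j\beta_j .
\]
For large $N$, every such block has properties 2 and 3.

A \emph{cell} is a product of $D$ arcs of the form $(i/N,(i+1)/N)$ and one element of $\Z_G$. Cut the $j$th side of a cell into $\Lambda/|a\cdot v_{w,j}|$ equal parts, for every $j$. We call the resulting open boxes \emph{slots of type} $(w,a)$. The box $\mathcal B_a$ is always such a slot, so its sides avoid $0$.

Each $\lfloor Nu_j\rfloor$ takes any given value modulo $N$ with probability $O(N^{-m})$. Two congruences modulo $N$ with fixed nonparallel coefficient vectors have $O(N^{m-2})$ solutions. Therefore, for $a'\ne\pm a$ and any cells $c,c'$,
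\begin{equation}\label{eq:pair}
\Pr(\mathcal B_a\subset c,\ \mathcal B_{a'}\subset c')=O(N^{-2D}).
\end{equation}
Call a block \emph{proper} if its $2D$ boxes lie in distinct cells. We have $\mathcal B_{-a}=-\mathcal B_a$, and no cell is its own negative because $N$ is even. Summing \eqref{eq:pair} over $c=c'$ shows that the block is proper with probability $1-o(1)$.

\emph{The demand on a cell.} Let $c$ be a cell with corner $(c_1,\ldots,c_D)$ and last coordinate $b$. Let $h_{w,a}(c)$ be the maximum, over the slots of type $(w,a)$ in $c$, of the probability that $w$ is drawn and $\mathcal B_a$ is that slot. It vanishes unless $k_2\equiv b\pmod G$. We claim that
\begin{equation}\label{eq:hit}
h_{w,a}(c)\le(1+o(1))\frac{\pi_w\Delta_{w,a}}{(\Lambda N)^D}\prod_{j\le d}\rho_{k_j}(c_j),
\end{equation}
where
\[
\rho_l(t)=\frac{n}{\sigma|l|}\,\#\big\{\xi\in t+\Z:\ n\xi\in l\,[1,1+\sigma]+[-1,1]\big\}.
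\]
Given $w$, a fraction $\Delta_{w,a}/\Lambda^D$ of the vectors $(s_j)$ puts $\mathcal B_a$ in the right position within its cell. Given such a vector, each $a\cdot\lfloor Nu_j\rfloor$ must equal a prescribed residue $Nc_j+O(1)$. Choose $i>2$ such that the $i$th entry of $a$ is $\pm1$. For $j>d$, this entry makes the residue uniform, so the probability is $1/N$.

For $j\le d$, condition on all coordinates of $u_j$ except the $i$th. At most one value of $\lfloor Nu_{j,i}\rfloor$ works, and it has probability at most $1/(N\tau)$. Such a value exists only if $k_ju_{j,j}$ lies in an arc of length $\tau+O(1/N)$, determined by the coordinates other than the $i$th and $j$th. This arc is within $1/n$ of $c_j$, so on it the density of $k_ju_{j,j}$ modulo $1$ is at most $\rho_{k_j}(c_j)$. This proves \eqref{eq:hit}.

Next we show that, for every $t$,
\begin{equation}\label{eq:load}
\sum_{|l|>k_0}\frac{\psi(l/n)}{n}\rho_l(t)\le(1+\eta)^2 .
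\end{equation}
Fix $\xi\in t+\Z$, and consider the $l$ with $|l|>k_0$ for which $\rho_l(t)$ counts $\xi$. They have the sign of $\xi$. If $l_*$ is their least modulus, then all have modulus at most $(1+\sigma)l_*+2$. The sum of $1/(\sigma|l|)$ over them is thus at most $1+3/(\sigma k_0)\le1+\eta$. Those with $\psi(l/n)\ne0$ satisfy $|l/n-\xi|\le(A+1)\sigma$. Summing over $\xi$ and using \eqref{eq:sigma} gives \eqref{eq:load}.

In Regime A, \eqref{eq:psi} also gives $\sum_{k_2\equiv b}\psi(k_2/Q)/Q\le1/G$. Combining these bounds with \eqref{eq:demand}, \eqref{eq:volume} and \eqref{eq:hit}, we obtain in both regimes
\[
H_0\sum_{w,a}h_{w,a}(c)\le\frac{1+o(1)}{1+\eta},\qquad\text{where }H_0=\frac{G(\Lambda N)^D}{(1+\eta)^7C},
\]
uniformly in $c$. Hence there is a $p_0>0$, independent of $N$, such that the numbers $p_{w,a}(c)=H_0h_{w,a}(c)+p_0$ sum to at most $1$ for each cell.

\emph{Reserving cells.} Independently for each pair $\{c,-c\}$, reserve $c$ for type $(w,a)$ and $-c$ for type $(w,-a)$ with probability $p_{w,a}(c)$. With the remaining probability, leave both unreserved. This is consistent because $p_{w,-a}(-c)=p_{w,a}(c)$.

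Form a hypergraph whose vertices are the slots of the types $(w,a_i)$, labeled by their types. Each proper block gives the edge $\{\mathcal B_{a_1},\ldots,\mathcal B_{a_D}\}$. If $c^{(i)}$ is the cell of $\mathcal B_{a_i}$, give the block the weight
\[
H_0\Pr(\text{block})\prod_{i=1}^D\frac{\mathbf 1[\,c^{(i)}\text{ is reserved for }(w,a_i)\,]}{p_{w,a_i}(c^{(i)})}.
\]
Weights of blocks with the same edge are added. The expected total weight is $(1-o(1))H_0$. By \eqref{eq:pair}, the weight through any pair of vertices is always $O(N^{-D})$.

Let $Y$ be the weight through a slot of type $(w,a_i)$ in a cell $c$. It is zero unless $c$ is reserved for that type, so condition on this event. Then $\E Y\le H_0h_{w,a_i}(c)/p_{w,a_i}(c)\le1$. The weights of two blocks through the slot are independent unless the blocks share a cell other than $\pm c$. For a fixed first block, \eqref{eq:pair} shows that such second blocks have total probability $O(N^{-2D})$. Hence
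\[
\operatorname{Var}Y\le p_0^{-2D}H_0^2\,h_{w,a_i}(c)\,O(N^{-2D})=O(N^{-D}),
\]
and $\E(Y-1)_+=O(N^{-D/2})$. There are $O(N^D)$ vertices. So, for some reservation, the total weight minus the sum of all excesses $(Y-1)_+$ is at least $(1-o(1))H_0$.

\emph{Matching.} Fix this reservation, and lower the weights through each overloaded vertex in turn until its weight is at most $1$. The loss is at most the sum of the excesses. For large $N$, Kahn's theorem gives $H\ge H_0/(1+\eta)$ disjoint edges of positive weight. Choose one block for each.

All their boxes, including the negatives, lie in cells reserved for their own types. Boxes of different types are therefore disjoint. Boxes of one type are distinct slots, so they are disjoint too. This is property 1. Finally, by \eqref{eq:volume}, the left side of \eqref{eq:height} equals
\[
\frac{G(\Lambda N)^D|c_{w,a}|^2}{H\Delta_{w,a}}\le(1+\eta)^8\frac{|c_{w,a}|^2}{t_{w,a}}\le(1+\eta)^8\big(S(\theta^k)+\eta\big),
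\]
which is property 4.
\end{IEEEproof}

\subsection{Chirps and rounding}
Two more lemmas turn the blocks into a pattern. The first is a standard stationary-phase estimate \cite{bombieri,oai1}.

\begin{lemma}[Spectrum of a chirp]\label{lem:chirp}
Let $\chi$ be smooth and compactly supported in $(0,1)$, with $0\le\chi\le1$, and let $0<|\beta|<1$. Uniformly in $\theta\in\T$ and $T\ge1$,
\[
\Big|\sum_{z\in\Z}\chi(z/T)\,e\Big(\frac{\beta z^2}{2T}-\theta z\Big)\Big|\le\sqrt{T/|\beta|}\ \mathbf 1\big[\theta\in\beta\cdot(0,1)+\Z\big]+O_{\chi,\beta}(1).
\]
\end{lemma}
\begin{IEEEproof}
By Poisson summation, the sum equals $\sum_{r\in\Z}T\int\chi(t)\,e(T\beta t^2/2-T(\theta+r)t)\,dt$. Put $t_r=(\theta+r)/\beta$. Completing the square and applying Fourier inversion to $\chi$, we find that the $r$th term has modulus
\[
\sqrt{T/|\beta|}\,\Big|\int\widehat\chi(\xi)\,e\Big(\xi t_r-\frac{\xi^2}{2T\beta}\Big)d\xi\Big|=\sqrt{T/|\beta|}\,\big(\chi(t_r)+O(1/T)\big).
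\]
Use this when $|\theta+r|\le2$, and note that at most one $t_r$ lies in $(0,1)$. Two integrations by parts bound each remaining term by $O(T^{-1}|\theta+r|^{-2})$.
\end{IEEEproof}

The second lemma combines the rounding argument of \cite{oai1} with the pairing of entries used for cardinality constraints in \cite{doerr}. Write $\mathcal E(X)=\sum_xX(x)(1-X(x))$.

\begin{lemma}[Rounding within the budget]\label{lem:round}
Let $X\in[0,1]^{P\times Q}$ have all row sums equal to $K$, and let $\mathcal E(X)\le\zeta PQ$. Then some feasible $\B$ satisfies $\sup_{\T^2}|\widehat{\B}-\widehat X|=O(\zeta^{1/4}\sqrt{PQ})$, with an absolute constant.
\end{lemma}
\begin{IEEEproof}
Arrays with dyadic rational entries are dense among those in $[0,1]^{P\times Q}$ with row sums $K$, and there are finitely many patterns. We may therefore assume that $X$ is dyadic. By Bernstein's inequality, it suffices to bound the error on an equispaced $8P\times8Q$ set of frequencies.

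Suppose that all entries are multiples of $2^{-h}$, where $h\ge1$. Each row has an even number of odd multiples. Pair these within each row, obtaining $s$ pairs in all. Each paired entry contributes at least $2^{-h-1}$ to $\mathcal E$, so $s\le\min(1,2^h\zeta)PQ$. In each pair we add $2^{-h}$ to one entry and subtract it from the other. This preserves the range and the row sums, and leaves multiples of $2^{1-h}$.

Choose the $s$ directions by Spencer's theorem, applied to the real and imaginary parts at the test frequencies. The transform changes by
\[
O\Big(2^{-h}\sqrt{s\log(256PQ/s)}\Big)=O\Big(2^{-h}(2^h\zeta)^{1/4}\sqrt{PQ}\Big).
\]
Reversing all directions gives the same bound. Since $\mathcal E$ is concave, one of these two choices does not increase it. Take that choice, continue down to $h=1$, and sum the errors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
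Take the blocks of Lemma~\ref{lem:pack}, numbered $0\le h<H$. Fix $\chi$ as in Lemma~\ref{lem:chirp} with $(\int\chi^2)^D\ge1-\eta$. Let $\mathbf e_2$ be the second unit vector of $\R^m$. For $0\le z_j<T_j$ and $q\in\Z_G$, block $h$ defines the value
\begin{equation}\label{eq:array}
\prod_{j=1}^D\chi(z_j/T_j)\cdot F_w\Big(\frac qG\mathbf e_2+\sum_{j=1}^D\Big(z_j\alpha_j+\frac{z_j^2}{2T_j}\beta_j\Big)\Big)\ \in\ \mathcal I .
\end{equation}
We place these values in a $P\times Q$ array $V$ as follows.
\begin{itemize}
\item In Regime A, all $T_j$ equal $T=\lfloor(P/H)^{1/D}\rfloor$. The column is $q$, and the row is $z_1+Tz_2+\cdots+T^{D-1}z_D+T^Dh$.
\item In Regime B, $T_2=Q$ and the other $T_j$ equal $T=\lfloor(P/H)^{1/(D-1)}\rfloor$. The column is $z_2$, and the row is $z_1+\sum_{j\ge3}T^{j-2}z_j+T^{D-1}h$.
\end{itemize}
The remaining $o(P)$ rows are zero. In both cases, every $T_j\to\infty$ and $GH\prod_jT_j\le PQ$.

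Fix $\theta\in\Theta$. Up to a factor of modulus one, the contribution of a block to $\widehat V(\theta)$ is the transform of \eqref{eq:array} at a point of $\T^D\times\Z_G$. This point is the same for all blocks. Its first $d$ coordinates are those of $\theta$, and in Regime A its last coordinate is $Q\theta_2$. Expand $F_w$ into modes. The transform of each mode factors over the coordinates. By Lemma~\ref{lem:chirp}, its modulus is at most
\[
G|c_{w,a}|\prod_j\sqrt{T_j/|a\cdot\beta_j|}+o(\sqrt{PQ})
\]
if the point lies in $\mathcal B_a$, and is $o(\sqrt{PQ})$ otherwise. The number of boxes is fixed, and at most one contains the point. For that box, property 2 gives $S(\theta^k)\le S(\theta)+\eta$. Hence \eqref{eq:height} yields, uniformly on $\Theta$,
\begin{equation}\label{eq:relaxed}
|\widehat V(\theta)|/\sqrt{PQ}\le(1+\eta)^4\sqrt{S(\theta)+2\eta}+o(1).
\end{equation}

Now expand the square of \eqref{eq:array}. By property 3 and Lemma~\ref{lem:chirp} applied to $\chi^2$, a term with $a+a'\ne0$ sums to $O(\sqrt T)$ over $z_1$. The mean square on a block therefore tends to $(\int\chi^2)^D\|F_w\|_2^2$, and
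\begin{equation}\label{eq:energy}
\frac1{PQ}\sum_xV(x)^2\ge\delta(1-\delta)-O(\eta)-o(1).
\end{equation}

In Regime A, the rows of $V$ sum to zero, because $Q\nmid k_2$ for every mode. In Regime B, no side of a box contains $0$. Thus Lemma~\ref{lem:chirp} shows that each row sum is $O(1)$, and that $\widehat V(\theta_1,0)=o(\sqrt{PQ})$ uniformly. Subtract from each row its mean. This changes each entry by $O(1/Q)$, and changes $\widehat V(\theta)$ by at most $|\widehat V(\theta_1,0)|$. So \eqref{eq:relaxed} and \eqref{eq:energy} still hold.

Put $X=K/Q+V$. Its rows sum to $K$. Since $K/Q\to\delta$ and $\mathcal I$ lies strictly inside $[-\delta,1-\delta]$, its entries eventually lie in $[0,1]$. By \eqref{eq:energy},
\[
\frac{\mathcal E(X)}{PQ}=\frac KQ\Big(1-\frac KQ\Big)-\frac1{PQ}\sum_xV(x)^2\le O(\eta)+o(1).
\]
Lemma~\ref{lem:round} and \eqref{eq:relaxed} give a feasible $\B$ with
\[
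\sqrt{I_{\B}}\le(1+\eta)^4\sqrt{S+2\eta}+O(\eta^{1/4})+o(1)
\]
uniformly on $\Theta$. As $S$ is bounded, a small enough $\eta$ proves the theorem.
\end{IEEEproof}

\subsection{Small budgets on prime square grids}
The grids of \cite{myers} are square and of prime side. With a fixed budget their sampling rate tends to zero, so they fall outside both regimes. We treat them with a union of $K$ parabolas. The Gauss sum of each parabola carries a sign, and we arrange for these signs to be the coefficients of a flat polynomial.

\begin{theorem}[Vanishing sampling rate]\label{thm:prime}
For every $\varepsilon>0$ there is a $K_0$ with the following property. If $K\ge K_0$ and $P=Q>K^24^{K+1}$ is prime, then some feasible pattern has $\mu\le(1+\varepsilon)\mu_{\mathrm{const},K}$.
\end{theorem}
\begin{IEEEproof}
By \cite{oai1}, or by Theorem~\ref{thm:main} with two columns, for large $K$ there are signs $s_1,\ldots,s_K$ with $|\sum_js_je(jt)|\le(1+\varepsilon/2)\sqrt K$ for all $t$. Let $(\frac{\cdot}{P})$ be the Legendre symbol. Weil's bound \cite[Thm.~5.41]{lidl} states that $|\sum_x(\frac{f(x)}{P})|\le(\deg f-1)\sqrt P$ for every nonconstant squarefree $f$ over $\Z_P$. Hence
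\[
\sum_{x\in\Z_P}\prod_{j=1}^K\Big(1+s_j\Big(\frac{x+j}{P}\Big)\Big)\ge P-K2^K\sqrt P>K2^K .
\]
The values of $x$ with some $x+j=0$ contribute at most $K2^K$. So there is an $x_0$ with $(\frac{x_0+j}{P})=s_j$ for all $j$.

In row $p\ne0$, read the $K$ distinct columns $p^2/(x_0+j)$ modulo $P$. In row $0$, read any $K$ columns. Consider a grid point $(u/P,b/P)$ with $b\ne0$. Up to an error of $2K$ from row $0$, the value of $\widehat{\B}$ there is
\[
\sum_{j=1}^K\sum_{p\in\Z_P}e\Big(-\frac{up+bp^2(x_0+j)^{-1}}{P}\Big)
=\mathfrak g\,\Big(\frac{-b}{P}\Big)\sum_{j=1}^Ks_j\,e\Big(\frac{u^2(4b)^{-1}(x_0+j)}{P}\Big).
\]
Here inverses are taken modulo $P$, and $\mathfrak g$ is the quadratic Gauss sum, of modulus $\sqrt P$. The nonzero grid points with $b=0$ give zero. Dividing by $PK$, we obtain
\[
\frac{\mu}{\mu_{\mathrm{const},K}}\le\Big(1+\frac\varepsilon2+2\sqrt{\frac KP}\Big)\sqrt{\frac{P-1}{P-K}},
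\]
which is at most $1+\varepsilon$ for large $K$.
\end{IEEEproof}

\section{Examples}
We first compare our patterns with designs whose rows are circular shifts of one set $\mathcal S$. Whatever the shifts, the average of $I_{\B}(\cdot,b/Q)$ over the grid is $|\sum_{s\in\mathcal S}e(bs/Q)|^2/Q$. Unless $\mathcal S$ is a difference set, the coherence therefore exceeds \eqref{eq:myers} by a factor that stays above one as $P$ grows. For $Q=11$, the width simulated in \cite{myers}, and $K=2$, this factor is at least $2\cos(\pi/11)/\sqrt{1.8}\approx1.43$. Corollary~\ref{cor:flat} brings it to $1+o(1)$ for each of the ten budgets $1\le K\le10$.

\par Next, we consider a shaped mask in Regime A with $K\le Q/2$:
\[
W(\theta)=\frac{1-r^2}{|1-re(\theta_1)|^2},\qquad -1<r<1.
\]
A negative $r$ asks for lower sidelobes near $\theta_1=0$. Since $\int W\,d\theta_1=1$, Parseval's identity gives $\gamma_\infty\ge\nu$. We claim that
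\begin{equation}\label{eq:threshold}
\gamma_\infty=\nu\quad\text{if and only if}\quad r\ge-\frac{K}{Q-K}.
\end{equation}

\par For sufficiency, generate the rows by a stationary Markov chain. If $r\ge0$, repeat the previous row with probability $r$. If $r<0$, then with probability $|r|(Q-K)/K$ draw a uniform row disjoint from the previous one. Otherwise, draw a fresh uniform row. The centered rows $v_p$ satisfy $\E[v_{p+1}\mid v_p]=rv_p$. The spectral density is thus $\nu W$ for $\theta_2\ne0$, and Corollary~\ref{cor:stat} applies.

\par For necessity, Corollary~\ref{cor:lp} gives patterns with $I_{\B}\le(\nu+o(1))W$ on $\Theta$. On the set $\theta_2\ne0$, the functions $I_{\B}$ and $\nu W$ have the same integral, so their difference tends to zero in $L^1$. Consequently,
\[
\frac1P\sum_{p=0}^{P-2}\langle v_p,v_{p+1}\rangle=\sum_{\theta_2\ne0}\int I_{\B}(\theta)e(\theta_1)\,d\theta_1\longrightarrow\frac{rK(Q-K)}{Q}.
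\]
Each inner product is at least $-K^2/Q$, which proves \eqref{eq:threshold}. A small budget therefore limits how far sidelobe energy can be moved, even when Parseval's identity allows the move.

\section{Conclusions}
We determined the asymptotically optimal sidelobe level under a per-channel readout budget, for every positive continuous mask, when the number of channels grows and the sampling rate stays away from $0$ and $1$. In this range, any sidelobe profile that a fixed random pattern meets on average is met at all frequencies, up to $o(1)$, by one deterministic pattern. In particular, the coherence bound of \cite{myers} is asymptotically exact, and it is also approached on prime square grids with a large budget that is at most logarithmic in the side. Our results are asymptotic, and the proofs give no practical estimate of the sizes required. They leave open whether the bound can be approached on all large square grids when $K$ grows like a power $Q^c$ with $0<c<1$.

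\end{document}
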